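# Optimal quantum algorithms for association rules mining on sparse databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expensive step of association rules mining (ARM) is computing the supports of itemsets in a transaction database. We determine the quantum query complexity of this step at high precision, for every fixed itemset size $k$. Let there be $M$ items, let transactions have length at most $a\le M^{1/4}$, and let the additive error $\epsilon$ be small. With access to the entries of the database matrix and $k\ge2$, the complexity is $\tilde\Theta(\sqrt M\,a^{(k+1)/2-1/k}/\epsilon)$. When transactions are stored as lists, it is $\tilde\Theta(a^{k/2+k/(k+1)}/\epsilon)$. For pairs of items, the first bound is tight at every density. The algorithms improve polynomially in $a$ on quantum multivariate mean estimation, and the lower bounds hold for all quantum algorithms.

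*Introduction.—*Many quantum algorithms for data analysis come down to estimating averages. Amplitude estimation [1] finds one average to error $\epsilon$ with $O(1/\epsilon)$ queries. Multivariate mean estimation [2], which builds on Jordan's gradient algorithm [3], finds many averages at once with a nearly optimal number of accesses to whole records. It has also been applied to matrix products [4]. A database, however, is accessed one cell at a time, and counting whole records does not tell us how many cells must be queried.

ARM [5] is a basic instance of this question. Yu, Gao, Wang and Wen [6] posed it in the quantum setting, with an oracle for matrix entries and with short transactions, and treated 1-itemsets and 2-itemsets. Their later algorithm [7] handles $k$-itemsets with $O(k\sqrt{M_cM_f}/\epsilon)$ queries, where $M_c$ itemsets are candidates and $M_f$ are frequent. This is of order $M^k/\epsilon$ in the worst case. Recent work studies quantum data structures for the same task [8]. The best worst-case bound we know at high precision follows from Ref. [2]. It reads $\tilde O(a^{k/2}/\epsilon)$ whole transactions, each costing $O(\sqrt{aM})$ entry queries or $a$ list queries.

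In this letter, we show that reading whole transactions is not optimal, and we find out exactly how much can be saved. Up to logarithms, the saving is a factor $a^{1/k}$ with entry queries and $a^{1/(k+1)}$ with list queries. For sparse databases at high precision, no quantum algorithm saves more.

Several earlier ideas enter the proofs. The algorithms use the state conversion theorem of Ref. [9]. Their exponents come from the same balance as in Ambainis's quantum walk [10], with one degree saved for entry queries as in Forrelation [11]. Our guiding vectors resemble the guiding states of Ref. [12]. The lower bounds use the multiplicative adversary method for state generation [13]. Their witness is inspired by the adversary for $k$-sum [14] and by the recording technique [15].

*Review of ARM.—*A database $D$ consists of $N$ transactions $x^1,\dots,x^N\subseteq\{1,\dots,M\}$, each with at most $a$ items. For a $k$-itemset $S$, let $\phi_S(x)=1$ if $S\subseteq x$ and $\phi_S(x)=0$ otherwise. The *support* of $S$ is
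$$s_S=\frac1N\sum_{r=1}^N\phi_S(x^r).$$
An itemset is frequent if its support exceeds a threshold, and the confidence of a rule is a ratio of supports.

Our task is to output, with probability at least $2/3$, numbers $z_S$ with $|z_S-s_S|\le\epsilon$ for all $k$-itemsets. This yields the frequent $k$-itemsets and their supports for every threshold, up to the margin $\epsilon$. Conversely, mining itemsets with their supports at threshold $\epsilon$ solves the task with error $O(\epsilon)$.

We consider two quantum oracles. The *entry oracle* of Ref. [6] returns the bit $D_{rj}$ telling whether item $j$ is in transaction $r$. The *list oracle* returns the $j$th item of transaction $r$, or a blank, where the items are stored in arbitrary order. We write $Q_{\rm ent}$ and $Q_{\rm list}$ for the query complexities in the worst case over all databases and all $N$.

Throughout, $k$ is fixed and $k\le a\le M$. Constants, including those hidden in $\lesssim$, depend only on $k$. A tilde hides powers of $\log M$.

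*Gaussian-state-based mean estimation.—*We first give the subroutine behind all our algorithms. Regard a transaction as a string $x=(x_j)$ whose symbols can be queried. For two strings $x,y$, let $\Delta_j=1$ if $x_j\ne y_j$ and $\Delta_j=0$ otherwise. A *factorization* of a family of functions $f_S(x,y)$ is a choice of real vectors with
$$f_S(x,y)=\sum_j\Delta_j\langle u^S_{xj},v_{yj}\rangle .$$
Note that $v_{yj}$ must not depend on $S$. The *cost* of the factorization is
$$W=\Big(\max_x\sum_{S,j}\|u^S_{xj}\|^2\Big)^{1/2}\Big(\max_y\sum_j\|v_{yj}\|^2\Big)^{1/2}.$$
By rescaling, both maxima can be made equal to $W$. Taking direct sums then shows that the cost is subadditive.

**Theorem 1.** Let $\phi_S$ be any $d$ real functions of a transaction. Suppose that a family $f_S$ has a factorization of cost $W$ and satisfies
$$f_S(x,y)-f_S(y,x)=\phi_S(x)-\phi_S(y).\tag{1}$$
Then all $d$ means $s_S$ can be estimated within $\epsilon$ using $O(1+W\sqrt{\log 2d}/\epsilon)$ queries, for every $N$.

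*Proof.* Put $\varsigma=\epsilon/\sqrt{2\ln(20d)}$, and let $s$ be the vector of means of $D$. Let $|\Phi_D\rangle\in L^2(\mathbb R^d)$ have wave function proportional to $\exp(-\|z-s\|^2/4\varsigma^2)$. Measuring its position gives $s$ plus independent Gaussian errors of standard deviation $\varsigma$. All of them are at most $\epsilon$ with probability at least $9/10$. These states span a finite-dimensional space, and it suffices to prepare them with small constant error.

By Theorem 4.1 of Ref. [9], this takes $O(1+W')$ queries if there are vectors with
$$1-\langle\Phi_D|\Phi_{D'}\rangle=\sum_{(r,j):\,D_{rj}\ne D'_{rj}}\langle \mathbf u_{Drj},\mathbf v_{D'rj}\rangle\tag{2}$$
and with $\sum_{r,j}\|\mathbf u_{Drj}\|^2\le W'$ and $\sum_{r,j}\|\mathbf v_{Drj}\|^2\le W'$ for all $D$.

Let $A\in\mathbb R^d$ be a standard Gaussian vector. Then $\langle\Phi_D|\Phi_{D'}\rangle=e^{-\|s-s'\|^2/8\varsigma^2}=\mathbb E_A\,e^{i\langle A,s'-s\rangle/2\varsigma}$, so
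$$1-\langle\Phi_D|\Phi_{D'}\rangle=\mathbb E_A\int_0^{1/2\varsigma} i\langle A,s-s'\rangle\,e^{i\theta\langle A,s'-s\rangle}\,d\theta .$$
For the $r$th transaction $x$ of $D$, define the following square-integrable functions of $(A,\theta)$:
$$\mathbf u_{Drj}=\frac{e^{i\theta\langle A,s\rangle}}{\sqrt N}\Big(\sum_SA_Su^S_{xj},\,-v_{xj}\Big),\qquad
\mathbf v_{Drj}=\frac{i\,e^{i\theta\langle A,s\rangle}}{\sqrt N}\Big(v_{xj},\,\sum_SA_Su^S_{xj}\Big).$$
Equation (1) gives Eq. (2). Since $\mathbb E_A\|\sum_SA_Su^S_{xj}\|^2=\sum_S\|u^S_{xj}\|^2$, we may take $W'=W/\varsigma$. ∎

*Quantum algorithms.—*

**Theorem 2.** For all $k\le a\le M$ and $0<\epsilon<1$, the following bounds hold.

(a) If $k\ge2$, then $Q_{\rm ent}=O\big(\sqrt M\,a^{(k+1)/2-1/k}\,\epsilon^{-1}\sqrt{\log M}\big)$.

(b) $Q_{\rm list}=O\big(a^{k/2+k/(k+1)}\,\epsilon^{-1}\sqrt{\log M}\big)$.

(c) With $\kappa=\lceil k/2\rceil$, $Q_{\rm ent}=O\big(M^{k/2+\kappa/(\kappa+1)}\,\epsilon^{-1}\sqrt{\log M}\big)$.

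The three parts share one construction. Fix $0<\delta\le1$, and put $\rho=1-\delta$ and $G(x,y)=\prod_j\rho^{\Delta_j}$. If functions $h_S$ satisfy Eq. (1), then so do
$$f_S(x,y)=\phi_S(x)\,[1-G(x,y)]+G(x,y)\,h_S(x,y).\tag{3}$$
To factorize these, take orthonormal vectors $e_*$ and $e_\xi$, one for each symbol $\xi$, and define the guiding vectors
$$g_\xi=\sqrt\rho\,e_*+\sqrt\delta\,e_\xi,\qquad g'_\xi=\sqrt\rho\,e_*-(\rho/\sqrt\delta)\,e_\xi .$$
They satisfy $\langle g_{x_j},g_{y_j}\rangle=\rho^{\Delta_j}$, $\langle g'_{x_j},g_{y_j}\rangle=\Delta_j\rho^{\Delta_j}$ and $\|g'_\xi\|^2\le1/\delta$.

We also use positive weights $\mu(\xi)$, which equal 1 unless the alphabet is binary. Thus, whenever $\Delta_j=1$, the weight $\mu(y_j)$ is a function $\bar\mu(x_j)$ of $x_j$.

For the first term of Eq. (3), telescoping gives $1-G=\delta\sum_j\Delta_j\prod_{l<j}\rho^{\Delta_l}$. So we take
$$u^S_{xj}=\frac{\delta\,\phi_S(x)}{\bar\mu(x_j)}\bigotimes_{l<j}g_{x_l},\qquad v_{yj}=\mu(y_j)\bigotimes_{l<j}g_{y_l}.$$

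For the second term, take $v_{yj}=\mu(y_j)\bigotimes_lg_{y_l}$. For each $x$, our $h_S$ will be a polynomial in at most $k$ of the $\Delta_j$, with bounded coefficients and no constant term. To produce $G\prod_{l\in U}\Delta_l$, choose one $j\in U$. Add to $u^S_{xj}$ the vector $\bar\mu(x_j)^{-1}\bigotimes_l g_{x_l}$, with $g$ replaced by $g'$ on $U\setminus\{j\}$. This vector has squared norm at most
$$\bar\mu(x_j)^{-2}\,\delta^{1-|U|}.\tag{4}$$
It remains to find $h_S$ of low degree. We write $\Delta(U)=\sum_{j\in U}\Delta_j$.

*1. Mining with the entry oracle.* Define
$$h_S(x,y)=\begin{cases}1-\prod_{m=2}^{k}\big(1-\Delta(S)/m\big), & S\subseteq x,\\[3pt]
-\dfrac{\Delta_j}{k}\prod_{m=2}^{k-1}\big(1-\Delta(S\setminus\{j\})/m\big), & S\setminus x=\{j\},\\[3pt]
0,&\text{otherwise.}\end{cases}$$
To check Eq. (1), suppose that $x$ misses $m_x$ items of $S$ and $y$ misses $m_y\ge m_x$ of them.

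- If $m_x=m_y$, then $h_S(x,y)=h_S(y,x)$.
- If $(m_x,m_y)=(0,1)$, these two values are $1-1/k$ and $-1/k$.
- If $m_x=0$ and $m_y\ge2$, they are $1$ and $0$.
- If $m_x=1$ and $m_y\ge2$, both vanish, because $\Delta_j=1$ forces $\Delta(S\setminus\{j\})=m_y\le k-1$.
- If $m_x\ge2$, both vanish by definition.

Take $\mu(0)=1$ and $\mu(1)=\sqrt{M/a}$. Then $\sum_j\mu(y_j)^2\le2M$ and $\sum_j\bar\mu(x_j)^{-2}\le2a$. The first term of Eq. (3) therefore costs at most $2\delta\sqrt{Ma^{k+1}}$.

The polynomials $h_S$ have degree at most $k-1$. By Eq. (4), each of the at most $a^k$ sets $S\subseteq x$ contributes $O(\delta^{2-k})$ to $\sum_{S,j}\|u^S_{xj}\|^2$. For each of the at most $a^{k-1}M$ sets with one missing item, we choose $j$ to be that item, and the contribution is $O(\delta^{2-k}a/M)$. Hence
$$W\lesssim\sqrt{Ma^k}\,\big(\delta\sqrt a+\delta^{1-k/2}\big).$$
The choice $\delta=a^{-1/k}$ proves part (a).

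*2. Mining with the list oracle.* If $S\subseteq x$ occupies the positions $U$, put $h_S=1-\prod_{j\in U}(1-\Delta_j)$. Otherwise put $h_S=0$. Then $\phi_S(x)-h_S(x,y)$ is the indicator that every item of $S$ occurs at the same position in $x$ and in $y$. This is symmetric in $x$ and $y$, so Eq. (1) holds. There are $a$ positions and the degree is $k$, so
$$W\lesssim a^{k/2}\big(\delta a+\sqrt a\,\delta^{(1-k)/2}\big).$$
The choice $\delta=a^{-1/(k+1)}$ proves part (b).

*3. Mining dense databases.* Each $\phi_S$ is a signed average of the parities $\pi_U(x)=(-1)^{|U\cap x|}$ with $U\subseteq S$. It therefore suffices to estimate the means of the $O(M^k)$ parities with $|U|\le k$. Take $\mu=1$ and
$$h_U=\pi_U(x)\Big[1-\prod_{m\le k,\ m\text{ odd}}\big(1-\Delta(U)/m\big)\Big].$$
The bracket is symmetric in $x$ and $y$, and it equals 1 whenever $\pi_U(x)\neq\pi_U(y)$. So Eq. (1) holds for the parities. The degree is $\kappa$, which gives $W\lesssim M^{k/2}(\delta M+\sqrt M\,\delta^{(1-\kappa)/2})$. The choice $\delta=M^{-1/(\kappa+1)}$ proves part (c). ∎

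*Optimality.—*

**Theorem 3.** There is a constant $c>0$ such that the following bounds hold for all sufficiently large $M$.

(a) If $k\ge2$, $a\le M^{1/4}$ and $\epsilon\le c\,a^{k/2}M^{-k}$, then $Q_{\rm ent}=\Omega\big(\sqrt M\,a^{(k+1)/2-1/k}/(\epsilon\sqrt{\log M})\big)$.

(b) If $a\le M^{1/4}$ and $\epsilon\le c\,a^{-7k/2}$, then $Q_{\rm list}=\Omega\big(a^{k/2+k/(k+1)}/\epsilon\big)$.

(c) If $k=2$ and $\epsilon\le c\,a/M^2$, then $Q_{\rm ent}=\Omega(a\sqrt M/\epsilon)$ for every $2\le a\le M$.

The condition in part (a) asks for relative accuracy of order $a^{-k/2}$ on supports of the typical size $(a/M)^k$. The condition on $\epsilon$ in part (b) does not involve $M$.

We first reduce the theorem to finding, for a single transaction, an observable that detects a random phase and nearly commutes with all queries. We then construct such observables.

*1. From many transactions to one.* Take integers $b\ge1$ and $q\ge2$ with $kb\le a$ and $kbq\le M$. Arrange $kbq$ items into $kb$ *slots* of $q$ items, and arrange the slots into $k$ *classes* of $b$ slots. A random transaction contains one uniformly random item from each slot, listed in slot order. The $N$ transactions are independent. We use only the $d=(bq)^k$ itemsets that have one item in each class.

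Represent a transaction in $\mathcal H=(\mathbb C^q)^{\otimes kb}$, on which functions of $x$ act diagonally. Let $|\omega\rangle\in\mathbb C^q$ be the uniform superposition, and put $|\Omega\rangle=|\omega\rangle^{\otimes kb}$. For an item $v$, let $P_v=|v\rangle\langle v|$ act on its slot.

Write the answer register of the oracle in the Fourier basis. A query is then a controlled application of a unitary $O$ to one transaction. For the entry oracle, $O$ is $1$ or $1-2P_v$. For the list oracle, $O$ is a diagonal unitary on one slot.

For $A\in\mathbb R^d$, define
$$\chi_v=\sqrt q\,(P_v-1/q),\qquad p_A=d^{-1/2}\sum_SA_S\prod_{v\in S}\chi_v .$$
Let $\Pi$ be the orthogonal projection on $\mathbb R^d$ that, for each of the $k$ indices, subtracts the average over its slot. It has rank $d(1-1/q)^k$, and
$$p_A(x)=b^{-k/2}\langle A,\Pi\phi(x)\rangle,\qquad \mathbb E_x\,p_A(x)^2=\|\Pi A\|^2/d.\tag{5}$$
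For standard Gaussian $A$, each $p_A(x)$ is Gaussian with variance at most 1. Hence $\mathbb E_A\mathbb E_x\,p_A^4\le3$.

Fix constants $C_1\ge1$ and $0<c_1,c_2<1$. Call $A$ *$L$-good* if $\mathbb E_x\,p_A^4\le C_1$ and some Hermitian $\Lambda$ on $\mathcal H$ satisfies
$$\|\Lambda\|\le\tfrac12,\qquad \operatorname{Im}\langle\Omega|p_A\Lambda|\Omega\rangle\ge c_1,\qquad \|[\Lambda,O]\|\le L\ \text{ for all queries }O.$$

**Lemma 1.** Suppose that a standard Gaussian $A$ is $L$-good with probability at least $c_2$. If $d$ is a large enough constant or more, and $\epsilon q^kb^{k/2}$ is below a small enough constant, then estimating the supports takes $\Omega(b^{k/2}/L\epsilon)$ queries.

*Proof.* Put
$$N=\Big\lfloor \frac{c_1^2}{16q^k\epsilon^2}\Big\rfloor,\qquad \lambda=\sqrt{d/N},\qquad \gamma=c_1\lambda/2.$$
By hypothesis, $\lambda$ is as small a constant as we need, or smaller. Let $|\psi_A\rangle=e^{i\lambda p_A}|\Omega\rangle$.

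If $A$ is good, then $|\psi_A\rangle=(1+i\lambda p_A)|\Omega\rangle+O(\lambda^2)$ in norm. Therefore
$$\langle\psi_A|\Lambda|\psi_A\rangle-\langle\Omega|\Lambda|\Omega\rangle\ge2c_1\lambda-O(\lambda^2).$$
Call $A$ *near* if it is within distance $c_1\sqrt d/2$ of a good vector. By Eq. (5), moving $A$ by this distance moves $|\psi_A\rangle$ by at most $c_1\lambda/2$. So every near $A$ has a $\Lambda$ with the same norm and commutator bounds for which the difference above is at least $c_1\lambda=2\gamma$.

Gaussian concentration [16] states that a set of measure $c_2$ is at distance more than $u$ from $A$ with probability at most $c_2^{-1}e^{-u^2/4}$. Thus $A$ fails to be near with probability at most $c_2^{-1}e^{-c_1^2d/16}$.

For near $A$, put $w=1+\gamma\Lambda$. Since $w\succeq1/2$ and $w^{-1}\preceq1-\gamma\Lambda+\gamma^2/2$, we have
$$O^\dagger wO\preceq(1+2\gamma L)\,w,\qquad \langle\Omega|w|\Omega\rangle\,\langle\psi_A|w^{-1}|\psi_A\rangle\le e^{-\gamma^2}.\tag{6}$$

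Now take a $T$-query algorithm with output $z$ and deferred measurements. Put $\beta=\lambda Nb^{-k/2}$. Run the algorithm on the database superposition $|\Omega\rangle^{\otimes N}$, multiply by the phase $e^{i\beta\langle A,\Pi z\rangle}$, and run the algorithm backwards. Call the resulting state $|\Psi\rangle$. By Eq. (5), its overlap with $|0\rangle|\psi_A\rangle^{\otimes N}$ is
$$F(A)=\mathbb E_{D,z}\,e^{i\beta\langle A,\Pi(z-s)\rangle}.$$
Each of the $2T$ queries multiplies the expectation of $w^{\otimes N}$ by at most $1+2\gamma L$, and the other operations leave it unchanged. For near $A$, the Cauchy–Schwarz inequality and Eq. (6) give
$$|F(A)|^2\le\langle\Psi|w^{\otimes N}|\Psi\rangle\,\langle\psi_A|w^{-1}|\psi_A\rangle^N\le e^{4\gamma LT-c_1^2d/4}.$$

On the other hand, the algorithm achieves $\|z-s\|^2\le d\epsilon^2$ with probability at least $2/3$. Hence
$$\mathbb E_AF(A)=\mathbb E_{D,z}\,e^{-\beta^2\|\Pi(z-s)\|^2/2}\ge\tfrac23e^{-\beta^2d\epsilon^2/2}\ge\tfrac23e^{-c_1^2d/32}.$$
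Combining these estimates with $|F|\le1$, we get
$$\tfrac23e^{-c_1^2d/32}\le e^{2\gamma LT-c_1^2d/8}+c_2^{-1}e^{-c_1^2d/16}.$$
For large $d$, this forces $T\gtrsim d/(\gamma L)\gtrsim\sqrt{dN}/L\gtrsim b^{k/2}/(L\epsilon)$. ∎

The next lemma lets us work with observables of large norm.

**Lemma 2.** Suppose that $\mathbb E_x\,p_A^4=O(1)$ and that Hermitian operators $H,H'$ satisfy the following conditions.

(i) $\operatorname{Im}\langle\Omega|p_AH|\Omega\rangle=\Omega(1)$ is positive, and $\|H^2|\Omega\rangle\|=O(1)$.

(ii) $\|H-H'\|$ is below a sufficiently small constant.

(iii) For each query $O$, we can write $[H',O]=ZH'+H'Z'+Y$ with $\|Z\|+\|Z'\|+\|Y\|\le L$.

Then $A$ is $L$-good, for constants $c_1,C_1$ that depend only on the constants above.

*Proof.* Let $\varphi(y)=y/(1+y^2)=\operatorname{Re}(y+i)^{-1}$, and take $\Lambda=\varphi(\eta H')$ for a small constant $\eta>0$. Then $\|\Lambda\|\le1/2$.

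The resolvents $R=(\eta H'\pm i)^{-1}$ satisfy $\|R\|\le1$, $\|\eta H'R\|\le1$ and $[R,O]=-\eta R[H',O]R$. So condition (iii) gives $\|[\Lambda,O]\|\le L$.

Finally, $|\varphi(y)-y|\le y^2$, and the resolvent identity gives $\|\varphi(\eta H)-\varphi(\eta H')\|\le\eta\|H-H'\|$. Hence
$$\|(\Lambda-\eta H)|\Omega\rangle\|\le\eta^2\|H^2|\Omega\rangle\|+\eta\|H-H'\|.$$
By (i) and (ii), $\operatorname{Im}\langle\Omega|p_A\Lambda|\Omega\rangle$ is at least a positive constant. ∎

*2. The witness.* In this part and the next two, $b=\lfloor a/k\rfloor$ and $q\ge b^3$. We use a parameter $t$ with $\sqrt b\le t\le b$, and we write $p=p_A$.

On slot $j$, let $E_j=|\omega\rangle\langle\omega|$ and $n_j=1-E_j$. The *level* is $n=\sum_jn_j$. For an item $v$ of slot $j$, written $v\in j$, we have $\chi_v=\chi_v^++\chi_v^0+\chi_v^-$, where
$$\chi_v^+=n_j|v\rangle\langle\omega|,\qquad \chi_v^-=(\chi_v^+)^\dagger,\qquad\chi_v^0=n_j\chi_vn_j .$$
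These three parts change the level by $+1$, $-1$ and $0$. Using $\sum_{v\in j}\chi_v^2=q-1$ for the middle inequality, we find
$$\sum_{v\in j}\chi_v^{+\dagger}\chi_v^+\preceq q,\qquad\sum_{v\in j}(\chi_v^0)^2\preceq q\,n_j,\qquad\sum_{v\in j}\chi_v^{-\dagger}\chi_v^-=n_j.\tag{7}$$

Let $p^{(m)}$ be the part of $p$ that changes the level by $m$. Our witness is
$$H=i\,\alpha\Gamma\alpha,\qquad \Gamma=\sum_m\operatorname{sgn}(m)\,p^{(m)},\qquad\alpha=e^{-n/t}.$$
It is Hermitian, because $p^{(m)\dagger}=p^{(-m)}$.

Fix a slot $j$. The terms of $p$ that involve it are $\sum_{v\in j}\chi_vp_v$, where $p_v$ acts on the other classes. The differences $\operatorname{sgn}(m\pm1)-\operatorname{sgn}(m)$ vanish except at $m=0$ and $m=\mp1$. Therefore $\Gamma$ is the sum of an operator that is diagonal on slot $j$ and of
$$\sum_{v\in j}\big[\chi_v^+\,(p_v^{(0)}+p_v^{(-1)})-\text{h.c.}\big].$$
Write $\alpha=\alpha_j\alpha_{\bar j}$ with $\alpha_j=e^{-n_j/t}$, and define
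$$K_v=\alpha_{\bar j}\big(p_v^{(0)}+p_v^{(-1)}\big)\alpha_{\bar j},\qquad V_j(K)=ie^{-1/t}\sum_{v\in j}\big(\chi_v^+K_v-\text{h.c.}\big).$$
We use the same notation $V_j(\cdot)$ for any family of operators $K_v$ acting outside slot $j$. We obtain
$$H=\alpha_jC_j\alpha_j+V_j(K),\qquad \|V_j(K)\|\le2\Big\|\sum_{v\in j}K_v^\dagger K_v\Big\|^{1/2},\tag{8}$$
where $C_j$ commutes with every query $O$ to slot $j$.

This form gives condition (iii). Suppose that $H'=\alpha_jC_j\alpha_j+V$ for some $V$. Then $[H',O]=ZH'+H'Z'+Y$ with
$$Z=[\alpha_j,O]\alpha_j^{-1},\qquad Z'=\alpha_j^{-1}[\alpha_j,O],\qquad Y=[V,O]-ZV-VZ'.$$
Here $\|Z\|,\|Z'\|\lesssim\|[E_j,O]\|/t$. So condition (iii) holds at this slot with
$$L\lesssim\frac{\|[E_j,O]\|}{t}\,(1+\|V\|)+\|[V,O]\|.\tag{9}$$

We need three facts about random matrices. For a Gaussian series $X=\sum_SA_SX_S$, let $\operatorname{sd}(X)^2$ be the larger of $\|\mathbb EX^\dagger X\|$ and $\|\mathbb EXX^\dagger\|$. Put $\ell=b\log q$. All dimensions and numbers of matrices below are $e^{O(\ell)}$.

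(F1) $\|\mathbb E(X^\dagger X)^m\|\le(2m\operatorname{sd}(X)^2)^m$ [17]. Indeed, each Wick pairing is a product of $2m$ row or column operators of norm at most $\operatorname{sd}(X)$.

(F2) If $\operatorname{sd}(X_l)\le\sigma$ for all $l$, then $(\mathbb E\max_l\|X_l\|^4)^{1/4}\lesssim\sigma\sqrt\ell$. This follows by taking traces in (F1) with $m$ of order $\ell$.

(F3) Let $S_l$ be independent centered random matrices, and let $\nu$ be the larger of $\|\sum_l\mathbb ES_l^\dagger S_l\|$ and $\|\sum_l\mathbb ES_lS_l^\dagger\|$. By Theorem I of Ref. [18],
$$\mathbb E\Big\|\sum_lS_l\Big\|\lesssim\sqrt{\ell\nu}+\ell\,\big(\mathbb E\max_l\|S_l\|^2\big)^{1/2}.$$

We now estimate variances. Expand $H$ or $K_v$ into a bounded number of series $X$, one for each assignment of a type $+$, $0$ or $-$ to each class involved. Different classes act on different tensor factors, and $n^me^{-2n/t}\lesssim t^m$ for $m\le k$. By Eq. (7), $\|\mathbb EX^\dagger X\|$ is then at most $O(1/d)$ times a product of one weight per class:
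$$qb\ \text{ for type }+,\qquad qt\ \text{ for type }0,\qquad t\ \text{ for type }-.$$
For $\mathbb EXX^\dagger$, the types $+$ and $-$ are exchanged.

All weights are at most $qb$, so $\operatorname{sd}(H)=O(1)$. In $K_v$, type $+$ occurs at most as often as type $-$. In $K_v^\dagger$, it occurs at most once more than type $-$. Since $qb\cdot t\le(qt)^2$, it follows that
$$\operatorname{sd}(K_v)\lesssim\sigma,\qquad\|\mathbb EK_v^\dagger K_v\|\lesssim\sigma^2\,\frac tb,\qquad\text{where }\ \sigma^2=\frac{(t/b)^{k-2}}{qb}.\tag{10}$$
The operators $K_v$ belonging to one class depend on disjoint coordinates of $A$, so they are independent.

Condition (i) now follows. The vector $p|\Omega\rangle$ lies at level $k$, so $H|\Omega\rangle=ie^{-k/t}p|\Omega\rangle$ and
$$\operatorname{Im}\langle\Omega|pH|\Omega\rangle=e^{-k/t}\,\|\Pi A\|^2/d .$$
This exceeds a positive constant with probability tending to 1 as $d$ grows. Also $\mathbb E\|H^2|\Omega\rangle\|^2=O(1)$ by (F1).

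We use only boundedly many expectation bounds. By Markov's inequality, we may assume that all of them hold for $A$ itself, up to constant factors, on an event of probability at least $1/2$.

*3. The list oracle.* Take $q=\max\{b^3,q_0\}$, where $q_0$ is a constant that makes $d$ large enough. Then $kbq\le M$ for large $M$. Take $t=b^{k/(k+1)}$ and $H'=H$.

For each class, apply (F3) to the matrices $|j\rangle\langle j|\otimes(K_v^\dagger K_v-\mathbb EK_v^\dagger K_v)$, where $j$ is the slot of $v$. By (F1), $\nu\lesssim q\sigma^4$. With (F2) and Eq. (10), we get
$$\mathbb E\max_j\Big\|\sum_{v\in j}K_v^\dagger K_v\Big\|\lesssim\sigma^2\Big(\frac{qt}b+\sqrt{q\ell}+\ell^2\Big)\lesssim\frac{\sigma^2qt}b=\frac1{t^2}.$$
The second step uses $q\ge b^3$ and $t\ge\sqrt b$. Equations (8) and (9) now give $L\lesssim1/t$. Lemmas 1 and 2 yield $\Omega(b^{k/2}t/\epsilon)$ queries, which proves Theorem 3(b).

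*4. The entry oracle.* Take $q=\lfloor M/kb\rfloor\ge b^3$ and $t=b^{1-1/k}$. Then $\sigma=1/(t\sqrt q)\le(qb)^{-1/2}$. For an item $u$ of slot $j$, we have $\|[E_j,P_u]\|\le q^{-1/2}$ and
$$[\chi_v^+,P_u]=q^{-1/2}\,n_j|v\rangle\langle u|-(\delta_{uv}-1/q)\,|u\rangle\langle\omega|\qquad(v\in j).\tag{11}$$
Consequently, for any family $K_v$ acting outside slot $j$,
$$\|[V_j(K),P_u]\|\le6\max_{v\in j}\|K_v\|.\tag{12}$$

The norm of $K_v$ can exceed $\sigma$ by a power of $b$, which would spoil the exponent. We therefore subtract the large part of each $K_v$. Sparsity will ensure that this subtraction hardly affects the other slots.

We first bound the commutator of $K_v$ with a query to another slot $j'$, with $u\in j'$. Equation (11) and $[\chi_{v'},P_u]=0$ give $\sum_{v'\in j'}\|[\chi^s_{v'},P_u]\|^2=O(1)$ for each type $s$. So when $P_u$ is commuted with $p_v^{(m)}$, the weight of one class is replaced by $O(1)$. The resulting series has variance $O((qb)^{k-2}/d)=O((qb)^{-2})$. Commuting $P_u$ with the factors $\alpha_{\bar j}$ gives series with $\operatorname{sd}\lesssim\sigma/(t\sqrt q)\le1/qb$. Hence
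$$\operatorname{sd}([K_v,P_u])\lesssim1/qb\qquad\text{for }u,v\text{ in different slots}.\tag{13}$$

Fix an odd, smooth, compactly supported function $g$ with $g(y)=y$ on $[-1,1]$ and $0\le g(y)\le y$ for $y\ge0$. Put $\tau=C_0\sigma\sqrt{\log qb}$ for a large constant $C_0$, and let $\zeta(y)=y-\tau g(y/\tau)$. Write $K_v=X_v+iX'_v$ with $X_v,X_v'$ Hermitian, and define
$$B_v=\zeta(X_v)+i\zeta(X'_v).$$
Then
$$\|K_v-B_v\|\lesssim\tau,\qquad\|B_v\|\lesssim\|K_v\|,\qquad\|[B_v,P_u]\|\lesssim\|[K_v,P_u]\|.\tag{14}$$
The last bound follows by Fourier inversion of $g$ and the inequality $\|[e^{i\xi X},P_u]\|\le|\xi|\,\|[X,P_u]\|$.

Moreover, $\zeta(y)^2\le\tau^2(y/\tau)^{2m}$ for every $m\ge1$. Applying (F1) with $m=\lceil\log qb\rceil$ and $C_0$ large gives
$$\|\mathbb EB_v^\dagger B_v\|,\ \|\mathbb EB_vB_v^\dagger\|\lesssim(qb)^{-10}.$$
The same bounds hold with $[B_v,P_u]$ in place of $B_v$, by the triangle inequality. Within a class, the $B_v$ are independent, and they are centered because $\zeta$ is odd.

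Define
$$H'=H-\sum_jV_j(B).$$
Apply (F3), one class at a time, to the matrices $\chi_v^+B_v$. With (F2) and Eq. (14), this gives
$$\mathbb E\|H-H'\|\lesssim(qb)^{-4}+\ell^{3/2}\sigma\lesssim q^{-1/6}\log^{3/2}q .$$
This tends to 0 as $M$ grows, so condition (ii) holds.

Next apply (F3) to the block-diagonal matrices $\bigoplus_u\chi_v^+[B_v,P_u]$, with a zero block whenever $u$ and $v$ share a slot. By (F2) and Eqs. (13) and (14),
$$\mathbb E\max_{j,\;u\in j}\Big\|\Big[\sum_{j'\ne j}V_{j'}(B),P_u\Big]\Big\|\lesssim(qb)^{-4}+\frac{\ell^{3/2}}{qb}\lesssim\sigma .\tag{15}$$
The last step holds because $\ell^{3/2}/(qb\sigma)=b^{3/2-1/k}q^{-1/2}\log^{3/2}q$ and $q\ge b^3$.

For each slot $j$, we have $H'=\alpha_jC_j\alpha_j+V$ with
$$V=V_j(K-B)-\sum_{j'\ne j}V_{j'}(B)=V_j(K)-(H-H').$$
By the first expression and Eqs. (12), (14) and (15), $\|[V,P_u]\|\lesssim\tau$ for all $u\in j$. By the second expression, Eq. (8) and (F2), $\|V\|\lesssim1+\sigma\sqrt{q\ell}\lesssim\sqrt{\log q}$.

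Equation (9) now gives $L\lesssim\sqrt{\log M}/(t\sqrt q)$. Lemmas 1 and 2 yield $\Omega\big(b^{k/2}t\sqrt q/(\epsilon\sqrt{\log M})\big)$ queries, which proves Theorem 3(a).

*5. Pairs at every density.* Let $k=2$, $b=\lfloor\min\{a,M/2\}/2\rfloor$ and $q=\lfloor M/2b\rfloor\ge2$. Write $p=\sum_v\chi_vp_v$, where $v$ runs over the first class and $p_v$ is a function of the second class. Take
$$H=H'=\frac{i}{\sqrt{qb}}\sum_v(\chi_v^+-\chi_v^-)\operatorname{sgn}(p_v).$$
This operator commutes with all queries to the second class. Equation (11), which holds for every $q$, shows as in Eq. (12) that its commutators with the other queries are $O(1/\sqrt{qb})$.

For fixed values of the second class, $H$ is a sum of $b$ operators on different slots. Each has norm $O(b^{-1/2})$ and mean zero in $|\omega\rangle$. Hence $\|H|\Omega\rangle\|$ and $\|H^2|\Omega\rangle\|$ are $O(1)$.

For each $x$, the values $p_v(x)$ are independent centered Gaussians of variance $(1-1/q)/qb$. Therefore
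$$\mathbb E_A\operatorname{Im}\langle\Omega|pH|\Omega\rangle=\sqrt{qb}\,(1-1/q)\,\mathbb E|p_v|=\Omega(1).$$
The random variable on the left has second moment $O(1)$. So it exceeds a positive constant with constant probability. Markov's inequality lets us also require $\mathbb E_x\,p^4=O(1)$. Lemmas 1 and 2 apply with $L\lesssim1/\sqrt{qb}$ and give $\Omega(b\sqrt{qb}/\epsilon)$ queries. This proves Theorem 3(c). ∎

Table I compares our bounds with earlier ones. The proof of Lemma 1 uses only $\|z-s\|^2\le d\epsilon^2$. So the entry-oracle results also cover the criterion of Ref. [6], in which the sum of the squared errors is at most $\epsilon^2$. One replaces $\epsilon$ by $\epsilon M^{-k/2}$ in both bounds. For example, estimating all pair supports in that sense takes $\tilde\Theta(aM^{3/2}/\epsilon)$ queries when $\epsilon$ is below a small constant times $a/M$.

**TABLE I.** Worst-case number of queries for estimating the supports of all $k$-itemsets, $k\ge2$, with logarithmic factors omitted. The last row holds in the ranges of Theorem 3.

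| Algorithm | Entry oracle | List oracle |
|---|---|---|
| Classical sampling | $M/\epsilon^2$ | $a/\epsilon^2$ |
| Quantum ARM [7] | $M^k/\epsilon$ | – |
| Mean estimation [2] | $\sqrt M\,a^{(k+1)/2}/\epsilon$ | $a^{k/2+1}/\epsilon$ |
| Theorem 2 | $\sqrt M\,a^{(k+1)/2-1/k}/\epsilon$ | $a^{k/2+k/(k+1)}/\epsilon$ |
| Lower bound, Theorem 3 | $\sqrt M\,a^{(k+1)/2-1/k}/\epsilon$ | $a^{k/2+k/(k+1)}/\epsilon$ |

*Conclusion.—*We have determined, up to logarithmic factors, the quantum query complexity of computing all $k$-itemset supports of a sparse database at high precision. The result covers every fixed $k\ge2$ and both standard ways of storing transactions. For pairs with the entry oracle, it covers every density.

Three questions remain open. First, we have not determined the complexity for errors above the thresholds of Theorem 3, where sampling can be better than Theorem 2. Second, our entry-oracle lower bound for $k\ge3$ needs $a\le M^{1/4}$. Some sparsity assumption is necessary for $k\ge4$, since Theorem 2(c) beats the sparse formula at $a=M$. We conjecture that Theorem 2(c) is optimal for dense databases at high precision, but we have not proved this for $k\ge3$. Third, our upper bounds count queries, and we do not claim gate-efficient implementations.
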